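\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{\bf Structural Instability of RISE and Prescribed Performance RISE Control for Systems with Three or More Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much symmetry the robust integral of the sign of the error (RISE) requires of the input gain matrix $G$. If $DG$ is symmetric positive definite for a constant positive diagonal $D$, then prescribed performance RISE control with suitably large gains yields funnel invariance and exponential tracking. With three or more inputs, this convergence does not survive small perturbations of $G$. For almost every constant $G$ near any such matrix, and for almost every constant strictly diagonally dominant $G$ with positive diagonal, zero error is neither stable nor locally attractive, whatever the proportional and integral gains. This holds for every positive sign gain if the ideal input is constant, and for all large sign gains otherwise. For dominant $G$ whose inverse $N$ satisfies $N_{ij}N_{ji}>0$ for all $i\ne j$, the existence of $D$ is necessary and sufficient. The proof constructs particular solutions along which a small, fast oscillation of one channel pumps energy into the others.
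\end{abstract}

\section{Introduction}

Prescribed performance control \cite{BR} and funnel control \cite{IRS} keep the tracking error of an uncertain nonlinear system inside a chosen envelope. The robust integral of the sign of the error \cite{Xian} makes the error converge to zero with a continuous input. Gkesoulis, Verginis, Karras and Bechlioulis \cite{GVKB} recently combined the two for single-input systems, and named multi-input systems as a next step. There the two ingredients make different demands on the input gain $G$. Funnel-type designs work under the open condition $G+G^\top>0$ (see, e.g., \cite{Ver}), whereas the analysis of \cite{Xian} uses a symmetric $G$. The inverse inertia matrix of an ideal mechanical system is symmetric, but a slight misalignment of the actuators removes this property. It therefore matters whether symmetry is needed by the proof or by the controller.

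Several works have dealt with this hypothesis. For symmetric gains, RISE has been combined with neural feedforward terms \cite{Patre} and shown to converge exponentially \cite{Patil}. For nonsymmetric gains, ultimate boundedness was obtained in \cite{Chen}. Continuous asymptotic designs were proposed for two inputs in \cite{Wang} and, with adaptation, for up to three inputs in \cite{Zhang}. In \cite{Bid}, the plain RISE law is asserted to converge for any number of inputs when the signs of the leading principal minors of $G$ are known and the sign gains form a hierarchy. The super-twisting algorithm, whose proportional term is not Lipschitz, is known to tolerate uncertain input matrices \cite{Moreno}.

These results do not decide the question for RISE. Ultimate boundedness gives up the purpose of the sign term, and the gain condition of \cite{Bid} contains a constant that depends on the solution \cite[Lemma~1]{Bid}. Near zero error, the RISE loop is a relay system of relative degree two. Anosov's stability criterion for such systems \cite{Anosov} treats a single relay. We know of no earlier result showing that a weak asymmetry defeats all gains.

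We show that it is the controller that needs symmetry. Near zero error, all linear terms are negligible against the system $\ddot\eta=-k_2G\sgn\eta$. For symmetrizable $G$ this system conserves an energy, and weak damping then suffices. We prove that otherwise, under explicit nondegeneracy conditions, it has solutions that grow like $t^2$ and persist under all small perturbations. The ideas of gaining energy through the choice of a chaotic itinerary and of using sensitive dependence for steering come from Hamiltonian dynamics \cite{GT} and the control of chaos \cite{OGY}.

Call $G$ \emph{balanced} if $DG$ is symmetric positive definite for a positive diagonal $D$. The contributions are the following.
\begin{itemize}
\item We extend the design of \cite{GVKB} to gains $G(x,t)$ that are balanced by a constant $D$. Tracking is exponential once the sign gain exceeds the rate of the ideal input and the linear gain is large (Theorem~\ref{thm:pos}).
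\item For three or more inputs, we exhibit an open set of matrices for which zero error is neither stable nor locally attractive. The linear gains are arbitrary, and the sign gain is only required to be large relative to the rate of the ideal input (Theorem~\ref{thm:neg}).
\item This set has full measure in a neighborhood of all balanced matrices, among diagonally dominant matrices, and among the matrices produced by hierarchical sign gains (Theorem~\ref{thm:alg}).
\item For constant dominant gains whose inverse satisfies $N_{ij}N_{ji}>0$, RISE works if and only if $G$ is balanced (Corollary~\ref{cor}).
\end{itemize}

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:pf} states the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

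We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms and the induced matrix norms, and $\one$ for the vector of ones. The function $\sgn$ acts componentwise. Solutions are understood in the sense of Filippov \cite{Fil}: $\sgn\eta$ is replaced by a measurable selection $s\in\Sgn\eta$, where $s_j=\sgn\eta_j$ if $\eta_j\neq0$ and $s_j\in[-1,1]$ otherwise. All right-hand sides below are continuous in the state and affine in $s$. Hence solutions exist, they can be continued while they stay in a compact subset of the domain, and locally uniform limits of solutions are solutions \cite[\S7]{Fil}.

A square matrix $A$ is \emph{dominant} if $A_{ii}>\sum_{j\ne i}|A_{ij}|$ for all $i$. It is \emph{hierarchical} if, for some ordering of the indices, $A=\mathsf L\mathsf U$ with $\mathsf L$ unit lower triangular and $\mathsf U$ upper triangular and dominant. Gaussian elimination preserves dominance, so a dominant matrix is hierarchical in every ordering. If $G$ has positive leading principal minors, then $G\Delta$ is hierarchical for every positive diagonal $\Delta$ whose entries decrease fast enough.

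For a partition $R\cup S$ of the indices, let $A/R:=A_{SS}-A_{SR}A_{RR}^{-1}A_{RS}$. If $A$ is invertible, this is the inverse of $(A^{-1})_{SS}$. If $A$ is hierarchical and $R$ is an initial segment of the ordering, back substitution gives
\begin{equation}\label{eq:schur}
|A_{RR}^{-1}A_{RS}|_\infty=|\mathsf U_{RR}^{-1}\mathsf U_{RS}|_\infty<1,\qquad A/R=\mathsf L_{SS}\mathsf U_{SS}.
\end{equation}

\section{Problem Formulation}\label{sec:pf}

The plant has order $k\ge1$ and $m$ inputs:
\begin{equation}\label{eq:plant}
\dot x_i=x_{i+1}\quad(i<k),\qquad \dot x_k=f(x,t)+G(x,t)u,\qquad x_i,u\in\R^m .
\end{equation}
The tracking error is $e:=x_1-y_d$, and $\rho(t)>0$ is the funnel radius.

\begin{assumption}\label{ass}
$G$ is invertible. The maps $f$, $G$, $G^{-1}$ are $C^2$, and their derivatives of orders $0,1,2$ are bounded on compact sets of $x$, uniformly in $t\ge0$. The reference $y_d$ is $C^{k+2}$ with bounded derivatives of orders $0,\dots,k+2$. The function $\rho$ is $C^2$ and nonincreasing, with a positive limit and bounded $\dot\rho,\ddot\rho$.
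\end{assumption}

Fix $\lambda>0$. Let $\eta:=(\mathrm d/\mathrm dt+\lambda)^{k-1}e\in\R^m$, and let $\zeta$ collect $(\mathrm d/\mathrm dt+\lambda)^ie$ for $0\le i\le k-2$. Then $z:=(\zeta,\eta)$ is an invertible linear image of $x-\bar y_d$, where $\bar y_d:=(y_d,\dots,y_d^{(k-1)})$, and
\begin{equation}\label{eq:err}
\dot\zeta=A_0\zeta+B_0\eta,\qquad \dot\eta=G(x,t)\big(u+q(z,t)\big).
\end{equation}
Here $A_0$ is Hurwitz and $q$ has the regularity of $f$. Put $G_d(t):=G(\bar y_d(t),t)$. The \emph{ideal input} is
\[
u^*(t):=-q(0,t)=G_d(t)^{-1}\big(y_d^{(k)}(t)-f(\bar y_d(t),t)\big).
\]
The objective is to keep $|\eta(t)|_\infty<\rho(t)$ and to achieve $e(t)\to0$. We ask for which $G$ the RISE law can meet it. By the \emph{origin} we mean the state $(z,u-u^*)=0$, or equivalently $(z,\dot\eta)=0$.

\section{Main results}\label{sec:main}

\subsection{Control design}

Let $\xi:=\eta/\rho$ and $\varepsilon_j:=\operatorname{artanh}\xi_j$. The controller is
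\begin{equation}\label{eq:u}
u(t)=u(0)-K_1\big(\varepsilon(t)-\varepsilon(0)\big)-\int_0^t\big(K_0\varepsilon+k_2\sgn\varepsilon\big)\,\mathrm d\tau ,
\end{equation}
with $K_0,K_1\in\R^{m\times m}$ and $k_2>0$. For $m=1$, $K_0=\alpha K_1$ and $u(0)=0$, this is the law of \cite{GVKB}. With $\eta$ in place of $\varepsilon$, it is the classical RISE law. An invertible matrix in front of the sign term, such as a diagonal gain or the inverse of a nominal model of $G$, is absorbed into $G$ by a change of input variables.

\subsection{Stability proof for balanced gains}

\begin{theorem}\label{thm:pos}
Let Assumption~\ref{ass} hold, and let $DG(x,t)$ be symmetric positive definite for all $(x,t)$, with a constant $D=\diag(d_j)>0$. Let $K_1=k_1I$, $K_0=\alpha k_1I$, $\alpha>0$ and $k_2>\sup_t|\dot u^*(t)|_\infty$. For every compact set of initial values $(x(0),u(0))$ with $|\eta(0)|_\infty<\rho(0)$, there is $\bar k_1$ such that the following holds for $k_1>\bar k_1$. Every solution from this set exists on $[0,\infty)$, stays in the funnel with bounded $\varepsilon$ and $u$, and converges exponentially to the origin.
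\end{theorem}

\begin{proof}
The letters $C$ and $\gamma$ denote positive constants independent of $k_1\ge1$. We have $\dot u=-k_1(\dot\varepsilon+\alpha\varepsilon)-k_2s$ a.e.

\textbf{Step 1} (bounds independent of $k_1$). Inside the funnel, \eqref{eq:err} gives $|z|\le C$, so $G$, $G^{-1}$ and $q$ are bounded. Let $\bar\varepsilon:=1+\max|\varepsilon(0)|_\infty$ and $\Xi:=\diag(1-\xi_j^2)$. Then $\Xi\dot\varepsilon=\dot\xi=\rho^{-1}Gu+O(1)$. As long as $|\varepsilon|_\infty\le\bar\varepsilon$, the function $U_0:=u^\top D\Xi u$ is comparable to $|u|^2$, and
\[
\dot U_0\le-k_1\big(\gamma|u|^2-C|u|\big)+C(1+|u|)|u|^2 .
\]
Choose a level of $U_0$ that exceeds all initial values and near which the first bracket is at least $1$. For large $k_1$ this level cannot be crossed. Thus $|u|\le\bar u$, with $\bar u$ independent of $k_1$.

Next, $\vartheta:=\varepsilon+u/k_1$ satisfies $\dot\vartheta=-\alpha\varepsilon-k_2s/k_1$. If $|\vartheta_j|>\bar u/k_1$, then $\varepsilon_j$ has the sign of $\vartheta_j$, so $|\vartheta_j|$ decreases. Hence $|\varepsilon_j|\le|\varepsilon_j(0)|+2\bar u/k_1<\bar\varepsilon$ for $k_1>2\bar u$. Both bounds therefore persist, and the solution is global.

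\textbf{Step 2} (convergence). Let $v:=\dot\eta$ and $M:=DG^{-1}$. The matrix $M$ is symmetric and uniformly positive definite, and $Mv=D(u+q)$. By Step~1, $|v|,|\dot M|\le C$ and $\gamma|\eta|\le|\varepsilon|\le C|\eta|$. Each of $|\dot q+\dot u^*|$, $|u-u^*|$ and $|\dot\varepsilon|$ is at most $C(|z|+|v|)$. Consequently,
\[
M\dot v=-k_1D(\dot\varepsilon+\alpha\varepsilon)-D(k_2s+\dot u^*)+O(|z|+|v|),\qquad
v^\top D(\dot\varepsilon+\alpha\varepsilon)\ge\gamma|v|^2-C|\eta|^2 .
\]
Define the RISE energy (cf.\ \cite{Xian,Patil}) and a cross term by
\[
U_1:=\tfrac12v^\top Mv+\sum_jd_j\big(k_2|\eta_j|+\dot u^*_j\eta_j\big),\qquad
U_2:=\tfrac{k_1}2|\varepsilon|^2+\varepsilon^\top(u-u^*),
\]
and let $U_3(\zeta)$ be a quadratic Lyapunov function for $A_0$. Since $\frac{\mathrm d}{\mathrm dt}|\eta_j|=s_jv_j$ a.e.,
\begin{align*}
\dot U_1&\le-\gamma k_1|v|^2+C\big(k_1|\eta|^2+|\eta|+|z|^2+|v|^2\big),\\
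\dot U_2&=\dot\varepsilon^\top(u-u^*)-k_1\alpha|\varepsilon|^2-\varepsilon^\top(k_2s+\dot u^*)
\le-\gamma\big(k_1|\eta|^2+|\eta|\big)+C\big(|z|^2+|v|^2\big),\\
\dot U_3&\le-\gamma|\zeta|^2+C|\eta|^2 .
\end{align*}
Put $U:=U_1+C_2U_2+C_3U_3$, and take first $C_2$, then $C_3$, then $k_1$ large. Then $U$ is comparable to $|v|^2+k_1|\eta|^2+|\eta|+|\zeta|^2$, and $\dot U\le-\gamma U$ a.e.
\end{proof}

\subsection{Instability proof}

An \emph{edge mode} of an $(n+1)\times(n+1)$ matrix $A$ is a vector $\bar s$, together with an index $o$, such that
\[
A_{oo}>0,\qquad|\bar s_o|<1,\qquad(A\bar s)_o=0,\qquad \bar s_j=\sgn(A\bar s)_j=\pm1\quad(j\ne o).
\]
It yields periodic solutions of $\ddot\eta=-A\sgn\eta$ on the line spanned by $A\bar s$. Along them, channel $o$ rests at zero and all other channels switch simultaneously. We call channel $o$ the \emph{valve} and the others the \emph{carriers}.

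Place $o$ last, and let $\Theta$ be diagonal with entries $1/(A\bar s)_j$ for $j\neq o$ and $1/A_{oo}$. The substitution $\eta\mapsto\Theta\eta$ replaces $A$ by the normal form
\begin{equation}\label{eq:nf}
\Theta A\sgn\Theta=\begin{pmatrix}P+cl^\top&c\\ l^\top&1\end{pmatrix},\qquad P\one=\one,\qquad \ell:=l^\top\one=-\bar s_o\in(-1,1),
\end{equation}
with $P\in\R^{n\times n}$ and $c,l\in\R^n$. The mode is \emph{nondegenerate} if:
\begin{itemize}
\item[(N1)] $\ell\neq0$;
\item[(N2)] $1$ is an algebraically simple eigenvalue of $P$, whose left eigenvector $\pi$ we normalize by $\pi^\top\one=1$;
\item[(N3)] $\one,Pc,\dots,P^{n-1}c$ are linearly independent;
\item[(N4)] $\kappa:=\beta l-\diag(\pi)c\ne0$, where $\beta:=\pi^\top c/\ell$.
\end{itemize}
Note that $\kappa^\top\one=0$, so (N4) requires at least two carriers.

\begin{definition}
A matrix $A\in\R^{m\times m}$ is \emph{pumping} if there is a partition $R\cup S$ of the indices, with $R$ possibly empty, such that $A_{RR}$ is invertible, $|A_{RR}^{-1}A_{RS}|_\infty<1$, and $A/R$ has a nondegenerate edge mode.
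\end{definition}

\begin{theorem}\label{thm:neg}
Let $A$ be pumping. There are $\delta_0,\gamma_0,C_0>0$, depending only on $A$, with the following property. Let Assumption~\ref{ass} hold, let $K_0,K_1$ be arbitrary, and suppose that
\begin{equation}\label{eq:hyp}
|G_d(t)-A|\le\delta_0,\qquad|\dot u^*(t)|\le\delta_0k_2\qquad(t\ge0).
\end{equation}
Then, for every sufficiently small $r>0$, every neighborhood of the origin contains the initial state of a solution of \eqref{eq:plant}, \eqref{eq:u} such that
\begin{equation}\label{eq:osc}
\gamma_0\min\{t,r\}\le|\eta(t)/k_2|^{1/2}+|\dot\eta(t)/k_2|\le C_0r\qquad(t\ge0),
\end{equation}
and each component of $\eta$ either vanishes identically or has only simple zeros. Some solution that starts at the origin itself also satisfies \eqref{eq:osc}. None of these solutions has $e(t)\to0$. In particular, the origin is neither Lyapunov stable nor locally attractive.
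\end{theorem}

If $G\equiv A$, then \eqref{eq:hyp} holds for all large $k_2$, and for all $k_2>0$ when $u^*$ is constant.

\begin{proof}
We perturb the edge mode by letting the valve oscillate with a small relative amplitude $\nu^2$ and a period of order $\nu$. Each time the carriers cross zero they kick the valve, and its phase at the next crossing depends sensitively on the kick. This phase can therefore be used as a control input, implemented by the choice of the initial state. Step~1 reduces the loop to a relay system. Step~2 designs the control, Step~3 computes the return map, Step~4 shows that the phase can be prescribed, and Step~5 builds the solution.

\textbf{Step 1} (reduction). Since $u=G^{-1}\dot\eta-q$, the closed loop is equivalent to the equation for $\zeta$ together with
\[
\ddot\eta=-k_2Gs+b_0,\qquad b_0:=\dot GG^{-1}\dot\eta+G(\dot q-K_1\dot\varepsilon-K_0\varepsilon).
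\]
Here $b_0$ is a $C^1$ function of $(z,\dot\eta,t)$. Its derivatives are bounded near the origin, uniformly in $t$, and at the origin it equals $-G_d\dot u^*$.

Divide $\eta$ by $k_2$ and put $p:=(A-G)s+b_0/k_2$. Given $\delta>0$, condition \eqref{eq:hyp} with a small $\delta_0=\delta_0(A,\delta)$ gives $|p|\le\delta$ on a ball about the origin. Multiply $p$ and the right-hand side for $\zeta$ by a cutoff that is supported in this ball and equals $1$ near the origin. Let $\chi$ be a small multiple of $(t,\zeta)$, and $X:=(\eta,\dot\eta,\chi)$. We obtain
\begin{equation}\label{eq:relay}
\begin{gathered}
\ddot\eta=-As+p(X,s),\qquad\dot\chi=\psi(X),\qquad s\in\Sgn\eta,\\
|p|\le\delta,\qquad|\psi|\le1,\qquad|\partial_Xp|,\,|\partial_X\psi|\le L,
\end{gathered}
\end{equation}
where $p,\psi$ are $C^1$, $p$ is affine in $s$, and $L\ge1$. It suffices to find $\delta=\delta(A)$ such that, whenever $Lr\le\delta$, system \eqref{eq:relay} has the stated solutions with a prescribed $\chi(0)$. Indeed, if $\zeta(0)=0$, then \eqref{eq:osc} and the stability of $A_0$ give $\zeta=O(r^2)$, so for small $r$ the cutoff is never active.

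We look for solutions with $\eta_R\equiv0$. For small $\delta$, the equation $\ddot\eta_R=0$ has a unique solution $s_R$. It is affine in $s_S$, is $C^1$ in $X$, and satisfies $|s_R|_\infty<1$, so it is an admissible selection. Substitute it and apply $\Theta$. The result is again of the form \eqref{eq:relay}, with $\delta$ and $L$ multiplied by a constant that depends only on $A$. We may therefore assume that $A$ is the matrix \eqref{eq:nf}.

Write $w$ for the valve, and from now on let $s\in\R^n$ contain the signs of the carriers only. Put $y_j:=\eta_j-c_jw$. For $p=0$,
\begin{equation}\label{eq:model}
\ddot y=-Ps,\qquad\ddot w=-\sgn w-l^\top s,\qquad s_j=\sgn(y_j+c_jw).
\end{equation}
Let $\bar y:=\pi^\top y$, $H:=\ker\pi^\top$ and $\Pi:=I-\one\pi^\top$. The projection $\Pi$ onto $H$ commutes with $P$. Below, $C$, $\gamma$ and the constants in $O(\cdot)$ depend only on $A$. We take $\nu$ small in terms of $A$, and then $\delta$ small in terms of $\nu$.

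\textbf{Step 2} (a linear control problem). For $Z=(a,b,E-1)\in H\times H\times\R$ and a scalar input $W$, define $Z^+=\mathcal AZ+\mathcal BW$ by
\begin{equation}\label{eq:lin}
b^+=-b+2P(a+\Pi cW),\qquad a^+=-a+2b^+,\qquad E^+=E+2\ell W .
\end{equation}
This system is controllable, by the Hautus test. Indeed, let $(\varphi_a,\varphi_b,\varphi_E)$ be a complex left eigenvector of $\mathcal A$, with eigenvalue $\varsigma$, that annihilates $\mathcal B$. Comparing the coefficients of $b$, $a$, $E$ and $W$ gives
\[
2\varphi_a=-(1+\varsigma)\varphi_b,\quad4\varsigma\varphi_bP=(1+\varsigma)^2\varphi_b\ \text{ on }H,\quad(1-\varsigma)\varphi_E=0,\quad\varsigma\varphi_bP\Pi c=\ell\varphi_E .
\]
If $\varphi_b=0$, the whole eigenvector vanishes by (N1). So $\varphi_b\ne0$. Then $\varsigma\neq0$, and $\varsigma\ne1$ by (N2), whence $\varphi_E=0$. It follows that $\varphi_b\Pi$ annihilates $\one,Pc,\dots,P^{n-1}c$, contrary to (N3). We can thus fix $F$ such that $\mathcal A+\mathcal BF$ has spectral radius less than $1$.

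We next construct a periodic solution $(\bar Z_i,\bar W_i)$ of \eqref{eq:lin} such that
\begin{equation}\label{eq:ref}
|\bar Z_i|\le\tfrac1{20},\qquad0<|\bar W_i|\le\tfrac1{20},\qquad g_i:=\kappa^\top(\bar a_i+c\bar W_i)\ \text{ is not identically }0 .
\end{equation}
Since $\kappa\ne0$ and $\kappa^\top\one=0$, some $a^0\in H$ has $\kappa^\top a^0\neq0$. Steer from $0$ to $(a^0,0,0)$, apply $W=0$ once, steer back to $0$, and repeat. Add a large multiple of the solution $W_i=(-1)^i$, $Z_i=-(\Pi c,0,\ell)W_i$, which contributes nothing to $g_i$. All inputs are now nonzero, and scaling down gives \eqref{eq:ref}.

Put $\mu:=\frac14\min_i|\bar W_i|$. Fix $h$ so large that $|a+cW|_\infty\le h-1$ whenever $|a|\le1+|\mathcal A|+|\mathcal B|$ and $|W|\le2/(1-|\ell|)$.

\textbf{Step 3} (the return map for $p=0$). Let $\Sigma$ be the set of states with $V:=\dot{\bar y}>0$ and $\bar y=-h\nu^2V^2$. On $\Sigma$ define $a,b,W,\Omega,E,J$ by
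\begin{gather*}
\Pi y=\nu^2V^2a,\qquad\Pi\dot y=\nu^2Vb,\qquad w=\nu^2V^2W,\qquad\dot w=\nu V\Omega,\\
E:=\tfrac12\Omega^2+|W|-\ell W,\qquad J:=V^2\big(\tfrac12+h\nu^2+\beta\nu^2E\big),
\end{gather*}
and let $Z:=(a,b,E-1)$. Let $\mathcal D\subset\Sigma$ be given by $|Z|\le\frac1{10}$ and $\mu\le|W|\le\frac1{10}$. On $\mathcal D$ we have $1\le|\Omega|\le2$, so $\Omega$ is a smooth function of $(Z,W)$ once its sign is fixed.

A \emph{return} consists of following the solution from $\Sigma$ until $(-\eta,-\dot\eta)$ lies on $\Sigma$, and then changing the sign of $(\eta,\dot\eta)$. This sign change preserves the form and the bounds of \eqref{eq:relay}, so all returns can be treated alike. We claim that, for \eqref{eq:model} and initial states in $\mathcal D$,
\begin{align}
Z^+&=\mathcal AZ+\mathcal BW+O(\nu),\qquad V^+/V=1+O(\nu^2),\qquad t^+/V=2+O(\nu^2),\label{eq:Z}\\
\log(J^+/J)&=-4\nu^3\,\Omega\,\kappa^\top(a+cW)+O(\nu^4),\label{eq:J}\\
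W^+&=E^+\phi(\theta),\qquad\sgn\Omega^+=\sgn\phi'(\theta),\qquad\theta=\frac{2}{T_0\nu\sqrt{E^+}}+O(1).\label{eq:phase}
\end{align}
Here $t^+$ is the duration of the return. The number $T_0=4\sqrt2/(1-\ell^2)$ is the period of the solution of $\ddot W=-\sgn W+\ell$ with $\frac12\dot W^2+|W|-\ell W=1$, and $\phi$ is that solution reparametrized to have period $1$. \emph{In this step, every $O(\cdot)$ bound holds also for the first derivatives with respect to $(Z,W)$.}

By homogeneity we may take $V=1$. Initially $\eta_j=\nu^2(-h+a_j+c_jW)<0$. On $[0,2h\nu^2]$ the valve keeps its sign, because $|W|\ge\mu$, and $\dot\eta_j$ is close to $1$. Thus each carrier crosses zero exactly once, at a time $t_j=\nu^2\tau_j$. These times solve
\[
0=-h+a_j+c_jW+(1+\nu c_j\Omega+\nu^2b_j)\tau_j+\nu^2Q_j(\tau),
\]
where $Q_j$ is a fixed linear combination of $\tau_j^2$ and the functions $\max\{\tau_j-\tau_i,0\}^2$. Since $Q_j$ is $C^1$, the implicit function theorem gives
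\begin{equation}\label{eq:tau}
\tau=h\one-a-cW+O(\nu),\qquad w(t_j)=\nu^2W+\nu^3\Omega\tau_j+O(\nu^4).
\end{equation}
From $\eta_j(t_j)=0$ and $\Pi y(t_j)=\nu^2a+O(\nu^4)$ we also get
\begin{equation}\label{eq:ybar}
\bar y(t_j)=-\nu^2a_j-c_jw(t_j)+O(\nu^4).
\end{equation}

Consider the energies
\[
\mathcal H:=\tfrac12\dot{\bar y}^2+(\pi^\top s)\bar y,\qquad\mathcal E:=\tfrac12\dot w^2+|w|+(l^\top s)w .
\]
They are invariant under the sign change and constant while $s$ is constant. At $t_j$ they jump by $2\pi_j\bar y(t_j)$ and $2l_jw(t_j)$, respectively. On $\Sigma$, with $s=-\one$, we have $\mathcal E=\nu^2V^2E$ and $\mathcal H+\beta\mathcal E=J$.

After the crossings, and as long as $s=\one$,
\[
y(t)=y(0)+t\big(\dot y(0)+2\nu^2P\tau\big)-\tfrac12t^2\one-\nu^4P(\tau_j^2)_{j},\qquad\mathcal E=\nu^2\big(E+2\ell W+O(\nu)\big).
\]
This motion completes the return transversally at $t^+=2+O(\nu^2)$. Since $\Pi\tau=-a-\Pi cW+O(\nu)$, it satisfies \eqref{eq:Z}. In particular $0.6\le E^+\le1.4$.

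No carrier switches again before $t^+$. Indeed, $|\eta_j-(t-t^2/2)|\le C\nu^2$ and $|\dot\eta_j-(1-t)|\le C\nu$. So $\eta_j$ increases up to $t=\frac12$, is positive on $[\frac12,\frac32]$, and then decreases to $\nu^2(V^+)^2(h-a_j^+-c_jW^+)$, which is positive by the choice of $h$.

Now add the jumps, using \eqref{eq:tau}, \eqref{eq:ybar}, $\pi^\top a=0$ and $\kappa^\top\one=0$:
\[
J^+-J=2\sum_j\kappa_jw(t_j)+O(\nu^4)=-2\nu^3\Omega\,\kappa^\top(a+cW)+O(\nu^4).
\]
As $J=\frac12+O(\nu^2)$, this is \eqref{eq:J}.

Finally, for $t\ge2h\nu^2$ the function $-w$ solves $\ddot W=-\sgn W+\ell$ with energy $\mathcal E=\nu^2(V^+)^2E^+$. Hence
\[
-w(t)=\mathcal E\,\phi\big(\theta_0+(t-2h\nu^2)/(T_0\sqrt{\mathcal E})\big).
\]
At $t=2h\nu^2$ we have $w/\mathcal E=O(1)$ and $|\dot w|/\sqrt{\mathcal E}\ge\gamma$, so $\theta_0=O(1)$, derivatives included. Setting $t=t^+$ gives \eqref{eq:phase}.

\textbf{Step 4} (prescribing the phase). Let $Y:=(Z,\log V,\chi/r)$. A \emph{standard arc} with center $W^*$ is a $C^1$ curve $W\mapsto(Y(W),W)$, $|W-W^*|\le\mu$, that lies in $\mathcal D$, has a fixed sign of $\Omega$, and satisfies $|Y'|\le\sqrt\nu$. Stars denote values at its midpoint.

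\emph{Claim.} Let $\Gamma$ be a standard arc with $V^*\le3r$ and $|\mathcal AZ^*+\mathcal BW^*|\le\frac1{16}$. Let $3\mu\le|W'|\le\frac1{16}$, and let a sign be given. Then the return of \eqref{eq:relay} maps some subarc of $\Gamma$, lying within $C\nu$ of the midpoint, homeomorphically onto a standard arc with center $W'$ and the given sign. On this subarc \eqref{eq:Z} and \eqref{eq:J} hold, and $\gamma V\le|\eta|^{1/2}+|\dot\eta|\le CV$ during the return.

Suppose first that $p=0$ and $\psi$ is constant. By \eqref{eq:Z}, along $\Gamma$ we have $|\mathrm dY^+/\mathrm dW|\le C$ and $\mathrm dE^+/\mathrm dW=2\ell+O(\sqrt\nu)$. By (N1) and \eqref{eq:phase}, $|\mathrm d\theta/\mathrm dW|\ge\gamma/\nu$. So $\theta$ runs through two periods within $C\nu$ of the midpoint. These contain a full monotone branch of $\phi$ on which $\phi'$ has the given sign. The range of $\phi$ contains $[-\frac12,\frac12]$, so on this branch $W^+$ sweeps $[-0.3,0.3]$. Where $|W^+|\le\frac1{10}$ we have $|\phi|\le\frac16$, and hence $|\phi'|\ge\gamma$. We obtain a subarc $\Gamma'$ on which $W^+$ sweeps exactly $[W'-2\mu,W'+2\mu]$, with
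\begin{equation}\label{eq:cone}
|\mathrm dW^+/\mathrm dW|\ge\gamma/\nu,\qquad|\mathrm dY^+/\mathrm dW|\le C,\qquad|W^+|\ge\mu .
\end{equation}

Now let $p$ and $\psi$ be general, and use the variables $t/V^*$, $\eta/(V^*)^2$, $\dot\eta/V^*$ and $(\chi-\chi^*)/r$. Since $V^*\le3r\le3\delta/L$, system \eqref{eq:relay} is then $O(\delta)$-close in $C^1$, on bounded sets, to a system of the kind just treated. In these variables, and for fixed $\nu$, those systems and the initial states on all possible $\Gamma'$ range over a compact family. Their solutions switch a bounded number of times, always with $\dot\eta_j\neq0$ in the switching channel, and never at the initial or final time.

Near such a solution the return map is $C^1$ and depends continuously, in $C^1$, on the vector field. To see this, fix an order of the switchings. The map is then a composition of $C^1$ flows, stopped at times given by the implicit function theorem. A switching of channel $j$ contributes the factor $I+\Delta_j\,\mathrm d\eta_j/\dot\eta_j$ to its derivative, where $\Delta_j$ is the jump of the vector field. This jump does not depend on the other signs, and it affects only $\ddot\eta$, so $\mathrm d\eta_i(\Delta_j)=0$ for all $i$. The factors of simultaneous switchings therefore commute, and the maps for different orders match to first order.

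By compactness, if $\delta$ is small in terms of $\nu$, the true return map on $\Gamma'$ is $\nu^4$-close in $C^1$, in the coordinates $(Y,W)$, to the one just treated. The trajectories are close as well. So \eqref{eq:Z}, \eqref{eq:J}, the derivative bounds in \eqref{eq:cone}, the sign of $\Omega^+$ and the size of the trajectory persist. A subarc of $\Gamma'$ is thus mapped onto a graph over $|W^+-W'|\le\mu$ with slope at most $C\nu\le\sqrt\nu$. It lies in $\mathcal D$ because $|Z^+|\le\frac1{16}+C\nu$. This proves the claim.

\textbf{Step 5} (construction of the solution). Let $0<V_0\le r/4$. Let $\Gamma_0$ be the standard arc with $Y\equiv(\bar Z_0,\log V_0,\chi(0)/r)$, center $\bar W_0$, and a sign for which $\Omega g_0\le0$. Given $\Gamma_i$, put
\[
\tilde Z_{i+1}:=\mathcal AZ_i^*+\mathcal BW_i^*-\bar Z_{i+1}.
\]
Use the claim to obtain $\Gamma_{i+1}$ with center $\bar W_{i+1}+F\tilde Z_{i+1}$. Choose its sign so that $\Omega g_{i+1}\le0$ if $V_i^*\le r$, and $\Omega g_{i+1}\ge0$ otherwise.

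We check by induction that the claim always applies. We have $\tilde Z_1=0$ and $Z_i^*=\bar Z_i+\tilde Z_i+O(\nu)$, so $\tilde Z_{i+1}=(\mathcal A+\mathcal BF)\tilde Z_i+O(\nu)$. Hence $\tilde Z_i=O(\nu)$ uniformly in $i$. By \eqref{eq:ref}, all hypotheses of the claim hold, except possibly $V_i^*\le3r$.

To verify this one, take a solution from $\Gamma_0$ that passes through the selected subarcs and ends at any point of the last arc constructed. At its earlier returns, $(Z_i,W_i)=(\bar Z_i,\bar W_i)+O(\nu)$. Also $J_i=\frac12(V_{i-1}^*)^2(1+O(\nu))$ for $i\ge1$. Thus \eqref{eq:J} gives $|\log(J_{i+1}/J_i)|\le C\nu^3$ and
\[
\log\frac{J_{i+1}}{J_i}\ \ge\ 4\nu^3|g_i|-C\nu^4\quad\text{if }J_i\le\tfrac14r^2,\qquad
\log\frac{J_{i+1}}{J_i}\ \le\ -4\nu^3|g_i|+C\nu^4\quad\text{if }J_i\ge r^2 .
\]
The sequence $g_i$ is periodic and not identically zero. Over $j$ consecutive returns of the first kind, $\log J$ therefore gains at least $(\gamma j-C)\nu^3$. Over $j$ consecutive returns of the second kind, it loses at least this much. Consequently $J_i\le2r^2$ and $V_i\le3r$ up to and including the last arc, which closes the induction.

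The sets of points of $\Gamma_0$ that follow the first $i$ selected subarcs are nonempty, compact and nested. Take the solution from a common point. Until $J_i$ first exceeds $r^2/4$, we have $V_j\le2V_i\exp(-\gamma\nu^3(i-j)/2)$ for $j\le i$. The $j$th return lasts between $V_j$ and $3V_j$, so during this stage the $i$th return ends before time $C\nu^{-3}V_i$. Afterwards $J_i\ge r^2/8$ for ever. The solution is therefore global, and the size bound in the claim gives \eqref{eq:osc}, with constants independent of $V_0$. All zeros of its carriers and its valve are simple.

As $V_0\to0$ the initial states tend to the origin. By the Arzel\`a--Ascoli theorem, a subsequence of the solutions converges locally uniformly to a solution from the origin that satisfies \eqref{eq:osc}.

Along all these solutions, $e,\dots,e^{(k+1)}$ are bounded. If $e$ tended to zero, repeated use of Barbalat's lemma would give $\eta,\dot\eta\to0$, which contradicts \eqref{eq:osc}.
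\end{proof}

\begin{remark}\label{rem:general}
The controller entered the proof only in Step~1. Theorem~\ref{thm:neg} therefore holds also for the classical RISE law, and for any Hurwitz filter defining $\eta$. Smooth adaptive or neural terms added to $u$ do not restore stability of a zero-error equilibrium with $s=0$, as long as the matrix multiplying $s$ is unchanged. Their states can be included in $\chi$, and the proof again gives a solution that leaves the equilibrium.
\end{remark}

\begin{remark}
The initialization $u(0)=0$ of \cite{GVKB} offers no protection. For $\dot x=d+Au$ with a constant load $d$ and $y_d=0$, the equation for $\ddot\eta$ does not contain $d$, and $\dot\eta(0)=d$. Hence, for invertible pumping $A$, arbitrarily small values of $x(0)$ and $d$ can produce a persistent error whose size does not shrink with them.
\end{remark}

\subsection{Which gains are pumping}

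\begin{theorem}\label{thm:alg}
Let $m\ge3$. The pumping matrices form an open subset of $\R^{m\times m}$, and the following hold.
\begin{itemize}
\item[(a)] There is an open set, containing all balanced matrices, in which almost every matrix is pumping.
\item[(b)] Almost every hierarchical matrix, and in particular almost every dominant matrix, is pumping.
\item[(c)] Let $G$ be dominant, and let $N:=G^{-1}$ satisfy $N_{ij}N_{ji}>0$ for all $i\ne j$. If
\begin{equation}\label{eq:cycle}
N_{ij}N_{jo}N_{oi}=N_{ji}N_{oj}N_{io}\qquad\text{for all }i,j,o,
\end{equation}
then $G$ is balanced. Otherwise $G$ is pumping.
\end{itemize}
\end{theorem}

\begin{proof}
For a fixed valve and fixed signs of the carriers, $\bar s_o$ is determined by $(A\bar s)_o=0$. All remaining conditions in the definition are open.

\textbf{Step 1} (almost every edge mode is nondegenerate). Fix the valve and the signs of $n\ge2$ carriers. By \eqref{eq:nf}, the matrices with such a mode are parametrized smoothly by $(\Theta,P,c,l)$ with $P\one=\one$, which are $(n+1)^2$ parameters. Almost every such $P$ has distinct nonzero eigenvalues, which gives (N2). For these $P$, almost every $c$ satisfies (N3) and $\pi^\top c\ne0$. Then (N1) and (N4) hold for all $l$ outside a hyperplane and a line. Fubini's theorem completes the step.

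\textbf{Step 2} (proof of (a)). By Step~1, it suffices to show that every balanced $A$ has an edge mode. We use a mountain-pass argument for the strictly convex function $Q(s):=s^\top DAs$ on $[-1,1]^m$. Let the vertex $s^0$ maximize $Q$. Among the simple paths from $s^0$ to $-s^0$ along edges of the cube, choose one on which the minimum of $Q$ is largest and, subject to this, is attained at the fewest points. Let $\bar s$ be such a point. It is not an endpoint, because $Q$ is not constant on any edge.

Suppose that a two-dimensional face contains the path near $\bar s$, and that $\nabla Q(\bar s)^\top(s-\bar s)\ge0$ on this face. By strict convexity, $Q>Q(\bar s)$ at all its other points. Going round the other side of the face, and erasing loops, would then improve the path. So no such face exists.

If $\bar s$ were a vertex, the face spanned by its two path edges would be such a face. Thus $\bar s$ is interior to an edge, with direction $o$ say, and $(A\bar s)_o=0$. If $\bar s_j(A\bar s)_j\le0$ for some $j\ne o$, the face with directions $o$ and $j$ would be such a face. As $A_{oo}>0$, the point $\bar s$ is an edge mode.

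\textbf{Step 3} (proof of (b)). Let $S$ consist of the last three indices. By \eqref{eq:schur}, $B:=A/R$ is hierarchical. Take its first index as the valve. Its first row is dominant, so $|\bar s_o|<1$ for all signs of the carriers. Eliminating the valve leaves a hierarchical $2\times2$ matrix $B'$. It satisfies $B'_{11}>|B'_{12}|$ and $\det B'>0$, and hence $B'_{22}+|B'_{21}|>0$. The signs $(1,\sigma)$ with $\sigma B'_{21}\ge0$ therefore give an edge mode of $B$. For fixed $A_{RR},A_{RS},A_{SR}$, the matrix $B$ is a translate of $A_{SS}$. So (b) follows from Step~1 and Fubini's theorem.

\textbf{Step 4} (proof of (c)). Identity \eqref{eq:cycle} is Kolmogorov's cycle condition \cite{Kelly}. If it holds, put $d_1:=1$ and $d_j:=N_{1j}/N_{j1}>0$. Then $DN$ is symmetric, and so is $DG=D(DN)^{-1}D$. Being dominant, $DG$ is positive definite.

Suppose that \eqref{eq:cycle} fails on a triple, relabeled $S=\{1,2,3\}$. By \eqref{eq:schur}, it suffices to find a nondegenerate edge mode of the dominant matrix $B:=G/R=(N_{SS})^{-1}$. Positive row scalings do not affect the normal form, so we may take $B_{ii}=1$. For a $3\times3$ matrix $B$, symmetry of $DB$ is a linear system for the diagonal matrix $D$, with determinant
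\[
\operatorname{cyc}(B):=B_{12}B_{23}B_{31}-B_{21}B_{32}B_{13}.
\]
Also, $DB$ is symmetric if and only if $DB^{-1}$ is. Hence $\operatorname{cyc}(B)\ne0$.

By dominance, each valve and each pair of signs $(1,\sigma)$ gives an edge mode. Up to the scaling in \eqref{eq:nf}, $P$ is the inverse of a principal $2\times2$ block of $N$. So $P$ is invertible and $P_{12}P_{21}>0$. Its second eigenvalue is $1-P_{12}-P_{21}\ne1$, which is (N2). The matrix $\diag(\pi)P$ is symmetric because $n=2$. If $\kappa=0$, then $\diag(\pi_1,\pi_2,\beta)\neq0$ would symmetrize \eqref{eq:nf}, and $\operatorname{cyc}(B)$ would vanish. So (N4) holds. Condition (N3) reduces to $c_1\neq c_2$.

It remains to show that one of the six choices has $\ell\neq0$ and $c_1\ne c_2$. For valve $3$ we have $\ell=B_{31}+\sigma B_{32}$, and $c_1=c_2$ is equivalent to
\begin{equation}\label{eq:bad}
\sigma B_{13}(1+\sigma B_{21})=B_{23}(1+\sigma B_{12}).
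\end{equation}
Since $\operatorname{cyc}(B)\ne0$, every row and column of $B$ has a nonzero off-diagonal entry. So $\ell=0$ for at most one $\sigma$. The brackets in \eqref{eq:bad} are positive, so \eqref{eq:bad} forces $\sigma B_{13}B_{23}>0$. If both signs fail, then $|B_{31}|=|B_{32}|>0$, and \eqref{eq:bad} holds with $\sigma=\sgn(B_{31}B_{32})$. In that case $B_{13}B_{31}$ and $B_{23}B_{32}$ have the same sign.

Assume that all three valves fail. Then $|B_{ij}|=\omega_i>0$ for $j\ne i$, and the three products $B_{ij}B_{ji}$ have a common sign. The two terms of $\operatorname{cyc}(B)$ have equal modulus and differ, so this sign is negative. Taking moduli in \eqref{eq:bad} and dividing by $\omega_1\omega_2$ gives $|1/\omega_1-1/\omega_2|=2$. The same holds for the other two pairs, which is impossible for three real numbers.
\end{proof}

\begin{corollary}\label{cor}
Let $m\ge3$, and let $G$ be constant and dominant, with $N_{ij}N_{ji}>0$ for all $i\neq j$. The following are equivalent.
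\begin{itemize}
\item[(i)] $G$ is balanced.
\item[(ii)] For all data satisfying Assumption~\ref{ass} and every compact set of initial values in the funnel, some gains in \eqref{eq:u} give funnel invariance and exponential convergence to the origin.
\item[(iii)] For $f=0$ and $y_d=0$, some gains $K_0$, $K_1$, $k_2>0$ make the origin Lyapunov stable or locally attractive.
\item[(iv)] Condition \eqref{eq:cycle} holds.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:pos} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Theorems~\ref{thm:neg} and \ref{thm:alg}(c) give (iii)$\Rightarrow$(iv)$\Rightarrow$(i).
\end{proof}

\begin{remark}
Corollary~\ref{cor} covers every irreducible dominant matrix with nonpositive off-diagonal entries, since such a matrix has a positive inverse. Theorem~\ref{thm:alg}(b) and Remark~\ref{rem:general} show that, for $m\ge3$, a steep hierarchy of sign gains as in \cite{Bid} does not by itself ensure convergence. The restriction $m\ge3$ in Theorem~\ref{thm:alg}(a) is necessary. The $2\times2$ matrices with positive diagonal, positive determinant and $G_{12}G_{21}>0$ are balanced, and they form an open set.
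\end{remark}

\section{Examples}\label{sec:ex}

\emph{Weak cyclic coupling.} Consider three integrators $\dot x=Gu$ with
\[
G=\begin{pmatrix}1&-\omega&0\\0&1&-\omega\\-\omega&0&1\end{pmatrix},\qquad
N=\frac1{1-\omega^3}\begin{pmatrix}1&\omega&\omega^2\\\omega^2&1&\omega\\\omega&\omega^2&1\end{pmatrix},\qquad0<\omega<1 .
\]
Then $G$ is dominant and $G+G^\top>0$. The two sides of \eqref{eq:cycle} are proportional to $\omega^3$ and $\omega^6$. By Corollary~\ref{cor}, no gains with $k_2>0$ stabilize $x=0$, however small $\omega$ is. By contrast, take $k_2=0$, $\rho\equiv1$, $K_1=k_1I$ and $K_0=\alpha k_1I$. The linearized loop $\ddot x=-k_1G(\dot x+\alpha x)$ is then exponentially stable for large $k_1$. The instability is thus caused by the sign term.

\emph{Consensus on a directed ring.} Let $m\ge3$ agents $\dot p_i=u_i$ follow a stationary leader $p_0$. They apply \eqref{eq:u} to the local errors $\eta_1=p_1-\frac12(p_0+p_m)$ and $\eta_i=p_i-p_{i-1}$, $i\ge2$. This defines $\dot\eta=Gu$. For $R=\{1,\dots,m-3\}$ we have $|G_{RR}^{-1}G_{RS}|_\infty\le\frac12$ and
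\[
G/R=\begin{pmatrix}1&0&-\frac12\\-1&1&0\\0&-1&1\end{pmatrix}.
\]
The vector $\bar s=(-\frac12,1,-1)$ is an edge mode, with
\[
P=\begin{pmatrix}\frac23&\frac13\\[2pt]\frac12&\frac12\end{pmatrix},\qquad c=(-\tfrac23,0),\qquad l=(0,\tfrac12),\qquad\pi=(\tfrac35,\tfrac25),\qquad\kappa=(\tfrac25,-\tfrac25).
\]
It is nondegenerate. By Theorem~\ref{thm:neg}, consensus is neither stable nor locally attractive, for any $K_0$, $K_1$ and $k_2>0$.

\section{Conclusion and future work}\label{sec:con}

Prescribed performance RISE control extends to multi-input plants whose gain is symmetrized by a constant positive diagonal matrix. With three or more inputs, almost every small perturbation of a constant gain of this kind destroys stability and local attractivity in set-point regulation, and no linear gain repairs the loss. We have proved that nonconvergent solutions start arbitrarily close to the origin, but not that their initial states have positive measure. That question remains open, as do a classification of all gain matrices and the two-input case with $G_{12}G_{21}<0$.

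\end{document}
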